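\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The $L^r$ cost of transitions in bilinear quantum systems:\\ a proof by homogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns bilinear quantum systems with discrete positive energy levels, a bounded coupling operator and a non-degenerate chain of connectedness. Boussa\"id, Caponigro and Chambrion proved that, with no constraint on time, the infimal $L^r$ norm of a control achieving an approximate transfer between eigenstates is a distance for $r=1$ and is zero for $r>1$. We give a short self-contained proof, without the rotating wave approximation or Galerkin truncations. The cost per unit time of following a generator is sublinear in the generator and vanishes on the drift, whereas the $L^r$ running cost has degree $r$ in the control. The same proof shows that the cost is zero for $0<r<1$, a case which they left open.
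\end{abstract}

\section{INTRODUCTION}

\subsection{Physical context}

A particle in a potential $V$, coupled through a profile $W$ to a field of real amplitude $u(t)$, obeys the equation
\[
\mathrm{i}\,\partial_t\psi=(-\Delta+V)\psi+u(t)W\psi .
\]
How large must $u$ be to move the particle from one energy level to another? The answer depends on the norm. \citet{BCC} considered systems with discrete spectrum and bounded coupling whose levels are linked by non-degenerate transitions. They showed that, for approximate transfers in free time, the $L^1$ cost is a distance between eigenstates and the $L^r$ cost vanishes for every $r>1$.

\subsection{Earlier work and idea of the proof}

The original proof relies on the infinite dimensional rotating wave approximation of \citet{Chambrion}. That theorem is obtained through a time reparametrization, averaging estimates in finite dimension, a Galerkin truncation and commutator bounds. Rotating wave approximations can also be justified by an integration by parts \citep{BFGY}. In either approach one has to compare an oscillating evolution with its average over long times, and the symmetry of the $L^1$ cost needs a separate argument.

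We avoid this comparison. Write the system as $\psi'=(A+uB)\psi$, and let $p(X)$ be the cost $\int|u|^r$ of imitating the flow of an operator $X$, per unit time of that flow. The function $p$ is sublinear by the product formula, and $p(-A)=0$ by recurrence. Hence, for all $a>0$,
\[
a\,p(B)\le p(A+aB)+p(-A)\le a^r .
\]
Thus $p(B)\le1$ if $r=1$, and $p(B)=0$ otherwise. Finiteness and symmetry for $r=1$, and vanishing for $r\neq1$, all come from this inequality and its counterpart for $-B$. All that remains of averaging is a geometric sum.

The tools are known. Enlarging a control system by limits, convex combinations and conjugations is the method of \citet{JK}. Convex combinations of conjugates are used for quantitative estimates by \citet{KBG}, \citet{AC} and \citet{BCCS}. Closest to our argument are \citet{BB}, \citet[Sections 2 and 3]{Keyl} and \citet{Lonigro}, who combine recurrence with the product formula to reverse or cancel the drift in infinite dimension. They use it to decide what is reachable. What we add is to keep track of the cost through these operations and to exploit its homogeneity.

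\subsection{Content of the paper}

Section~\ref{sec:frame} states the theorem and introduces the function $p$. Section~\ref{sec:proof} proves the theorem. Section~\ref{sec:ex}, which is not needed for the proof, recovers the exact cost found by \citet{BCC} for a planar molecule.

\section{BILINEAR SYSTEMS AND THEIR COSTS}\label{sec:frame}

\subsection{Abstract framework}

Let $H$ be a separable complex Hilbert space, with inner product linear in the second variable. We study
\begin{equation}\label{eq:main}
\psi'=(A+u(t)B)\psi .
\end{equation}

\begin{assumption}\label{ass}
The operator $A$ is skew-adjoint, and $(\phi_k)_{k\in\mathbf N}$ is an orthonormal basis of $H$ with $A\phi_k=-\mathrm{i}\lambda_k\phi_k$ and $\lambda_k>0$. The operator $B$ is bounded and skew-adjoint.
\end{assumption}

\citet{BCC} also suppose that $(\lambda_k)$ is non-decreasing and unbounded, which we do not need. We write $b_{lm}=\langle\phi_l,B\phi_m\rangle$.

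Let $\mathcal V$ be the real vector space of operators $aA+K$, with $a\in\mathbf R$ and $K$ bounded and skew-adjoint. Each is skew-adjoint, on $D(A)$ if $a\ne0$ and on $H$ if $a=0$. Duhamel's formula gives
\begin{equation}\label{eq:duhamel}
\|e^{t(aA+K)}-e^{t(aA+K')}\|\le |t|\,\|K-K'\| .
\end{equation}
For a piecewise constant $u:[0,T]\to\mathbf R$, the propagator $\Upsilon^u$ of \eqref{eq:main} from time $0$ to time $T$ is a product of unitary factors $e^{t_i(A+u_iB)}$. Applying \eqref{eq:duhamel} factor by factor on a common partition, we get
\begin{equation}\label{eq:lip}
\|\Upsilon^u-\Upsilon^v\|\le\|B\|\,\|u-v\|_{L^1(0,T)} .
\end{equation}
The propagator of an integrable control is obtained by continuous extension. It is unitary and still satisfies \eqref{eq:lip}.

We use the product formula of \citet{Trotter}: for $X,Y\in\mathcal V$, $x\in H$ and $t>0$,
\begin{equation}\label{eq:trotter}
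\big(e^{tX/n}e^{tY/n}\big)^n x\longrightarrow e^{t(X+Y)}x \qquad (n\to\infty).
\end{equation}
For completeness, here is the usual proof \citep{Nelson} in this setting. The operators $D_h=(e^{hX}e^{hY}-e^{h(X+Y)})/h$, $h>0$, are uniformly bounded by \eqref{eq:duhamel}. As $h\to0$ they tend to zero pointwise on $D(A)$, hence uniformly on compact subsets of $H$. By telescoping, the error in \eqref{eq:trotter} is at most $t\sup_{0\le s\le t}\|D_{t/n}e^{s(X+Y)}x\|$, which tends to zero.

\subsection{The optimal control problem}

\begin{definition}
A pair $(j,k)$ with $j\ne k$ is a \emph{non-degenerate transition} if $b_{jk}\neq0$, and $b_{lm}=0$ whenever
\[
|\lambda_l-\lambda_m|=|\lambda_j-\lambda_k|,\qquad \{l,m\}\cap\{j,k\}\ne\emptyset,\qquad \{l,m\}\ne\{j,k\}.
\]
The system \emph{admits a non-degenerate chain of connectedness} if any two distinct indices are joined by a finite path of such transitions.
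\end{definition}

This is the hypothesis of \citet{BCC}, with pairs compared as unordered pairs, as in \citet{Chambrion}. The case $\lambda_j=\lambda_k$ is allowed.

For $r>0$ and unit vectors $x,y$, set
\[
\mathcal C_r(x,y)=\sup_{\varepsilon>0}\ \inf\big\{\|u\|_{L^r(0,T)}:\ T>0,\ u\in L^1(0,T)\cap L^r(0,T),\ \|\Upsilon^ux-y\|<\varepsilon\big\},
\]
with $\inf\emptyset=+\infty$. For $r\ge1$, the following statement is the main result of \citet{BCC}.

\begin{theorem}\label{thm}
Suppose that $(A,B)$ satisfies Assumption~\ref{ass} and admits a non-degenerate chain of connectedness. Then $\mathcal C_1$ is a distance on $\{\phi_j: j\in\mathbf N\}$. If $r>0$ and $r\ne1$, then $\mathcal C_r(\phi_j,\phi_k)=0$ for all $j,k$.
\end{theorem}

\subsection{The cost of a generator}

From now on Assumption~\ref{ass} holds. We fix $r>0$ and write $c=(\mathcal C_r)^r$. This corresponds to the cost $\int|u|^r$, which is additive under concatenation of controls.

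\begin{lemma}\label{lem:c}
On the unit sphere of $H$:
\begin{enumerate}
\item[(i)] $c(x,z)\le c(x,y)+c(y,z)$;
\item[(ii)] $c(x,y)\le\liminf c(x_n,y_n)$ if $x_n\to x$ and $y_n\to y$;
\item[(iii)] $c(x,e^{tA}x)=0$ for every real $t$, of either sign.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Concatenate the controls and use $\|\Upsilon^v\Upsilon^ux-z\|\le\|\Upsilon^ux-y\|+\|\Upsilon^vy-z\|$.

(ii) Fix $\varepsilon>0$. By unitarity, for large $n$, any control that brings $x_n$ within $\varepsilon/2$ of $y_n$ brings $x$ within $\varepsilon$ of $y$.

(iii) This is quantum recurrence \citep{BL}. The moduli of the coordinates of $e^{nA}x$ are square summable and independent of $n$, so some subsequence $e^{n_qA}x$ converges. With $s_q=n_{2q}-n_q\ge q$, unitarity gives $e^{s_qA}x\to x$. The zero control, applied for the time $t+s_q$, which is eventually positive, leads to $e^{(t+s_q)A}x\to e^{tA}x$.
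\end{proof}

For $X\in\mathcal V$, define
\[
p(X)=\sup\Big\{\frac{c(x,e^{tX}x)}{t}:\ \|x\|=1,\ t>0\Big\}\in[0,+\infty].
\]
Lemma~\ref{lem:c}(iii) and the constant control $u=a$ give, respectively,
\begin{equation}\label{eq:start}
p(aA)=0,\qquad p(A+aB)\le|a|^r\qquad(a\in\mathbf R).
\end{equation}

\begin{lemma}\label{lem:p}
On $\mathcal V$:
\begin{enumerate}
\item[(i)] $p(aX)=a\,p(X)$ for $a>0$, and $p(X+Y)\le p(X)+p(Y)$;
\item[(ii)] $p(X)\le\liminf p(X_n)$ if the $X_n$ are uniformly bounded and converge strongly to $X$;
\item[(iii)] $p(e^{-sA}Xe^{sA})\le p(X)$ if $X$ is bounded and $s\in\mathbf R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For homogeneity, replace $t$ by $at$. By the triangle inequality, going from $x$ to $(e^{tX/n}e^{tY/n})^nx$ costs at most $t\,p(X)+t\,p(Y)$. Let $n\to\infty$, using \eqref{eq:trotter} and Lemma~\ref{lem:c}(ii).

(ii) The exponential series shows that $e^{tX_n}x\to e^{tX}x$. Apply Lemma~\ref{lem:c}(ii).

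(iii) The flow of $e^{-sA}Xe^{sA}$ is $e^{-sA}e^{tX}e^{sA}$, and the two outer factors cost nothing by Lemma~\ref{lem:c}(iii).
\end{proof}

\section{PROOF OF THEOREM~\ref{thm}}\label{sec:proof}

\subsection{Lower bound for the $L^1$ cost}

Let $j\ne k$ and $\|\Upsilon^u\phi_j-\phi_k\|<\varepsilon$. Taking $v=0$ in \eqref{eq:lip} gives
$\sqrt2=\|e^{TA}\phi_j-\phi_k\|\le\|B\|\,\|u\|_{L^1}+\varepsilon$. Hence
\begin{equation}\label{eq:lower}
\mathcal C_1(\phi_j,\phi_k)\ge\sqrt2/\|B\|>0 .
\end{equation}

\subsection{Upper bound for every exponent}

By Lemma~\ref{lem:p}(i) and \eqref{eq:start}, for every $a>0$,
\[
a\,p(\pm B)=p(\pm aB)\le p(A\pm aB)+p(-A)\le a^r .
\]
Therefore $p(\pm B)\le\delta_r$, where
\[
\delta_r=\inf_{a>0}a^{r-1}=\begin{cases}1&\text{if }r=1,\\0&\text{if }r\ne1.\end{cases}
\]
Put $B_s=e^{-sA}Be^{sA}$. Lemma~\ref{lem:p}(i) and (iii) yield
\begin{equation}\label{eq:key}
p(aB_s)\le|a|\,\delta_r\qquad(a,s\in\mathbf R).
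\end{equation}

\begin{proposition}\label{prop:upper}
If $(j,k)$ is a non-degenerate transition, then $c(\phi_j,\phi_k)\le\pi\delta_r/|b_{jk}|$.
\end{proposition}

\begin{proof}
Let $\omega=|\lambda_j-\lambda_k|$. Choose $\tau>0$ so that none of the numbers $\tau(\lambda_l-\lambda_m\pm\omega)$ is a nonzero multiple of $2\pi$. This excludes only countably many $\tau$. The skew-adjoint operators
\[
M_N=\frac1N\sum_{n=1}^N\cos(n\tau\omega)\,B_{n\tau}
\]
satisfy $\|M_N\|\le\|B\|$, and $p(M_N)\le\delta_r$ by \eqref{eq:key} and subadditivity. Summing the geometric series,
\[
\langle\phi_l,M_N\phi_m\rangle=\frac{b_{lm}}{2N}\sum_{\pm}\sum_{n=1}^Ne^{\mathrm{i}n\tau(\lambda_l-\lambda_m\pm\omega)}
\ \longrightarrow\
\begin{cases}\kappa\,b_{lm}&\text{if }|\lambda_l-\lambda_m|=\omega,\\0&\text{otherwise,}\end{cases}
\]
where $\kappa=1/2$ if $\omega>0$ and $\kappa=1$ if $\omega=0$. These entries are dominated by $|b_{lm}|$, and $\sum_l|b_{lm}|^2=\|B\phi_m\|^2<\infty$. So $M_N\phi_m$ converges in $H$ for each $m$. Being uniformly bounded, the $M_N$ converge strongly to a bounded skew-adjoint operator $M$, and $p(M)\le\delta_r$ by Lemma~\ref{lem:p}(ii).

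By non-degeneracy, $M\phi_j=\kappa b_{kj}\phi_k$ and $M\phi_k=-\kappa\overline{b_{kj}}\,\phi_j$. With $\zeta=b_{kj}/|b_{kj}|$, it follows that
\[
e^{tM}\phi_j=\cos(\kappa|b_{jk}|t)\,\phi_j+\sin(\kappa|b_{jk}|t)\,\zeta\phi_k .
\]
Taking $t=\pi/(2\kappa|b_{jk}|)\le\pi/|b_{jk}|$ gives $c(\phi_j,\zeta\phi_k)\le\pi\delta_r/|b_{jk}|$. Since $\lambda_k\ne0$, the free evolution carries $\zeta\phi_k$ to $\phi_k$ at no cost.
\end{proof}

Now add these bounds along a path of non-degenerate transitions. For all $j,k$ we obtain
\begin{equation}\label{eq:upper}
\mathcal C_1(\phi_j,\phi_k)<\infty,\qquad \mathcal C_r(\phi_j,\phi_k)=0\quad(r\ne1).
\end{equation}

\subsection{Symmetry of the $L^1$ cost}\label{sec:sym}

Let $r=1$. By \eqref{eq:start} and \eqref{eq:key},
\[
p(-A-aB)\le p(-A)+p(-aB)\le|a| .
\]
So a factor $e^{t(A+aB)}$ can be undone at cost at most $t|a|$. Undoing the factors of $\Upsilon^u$ one at a time, we find
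\[
c(\Upsilon^ux,x)\le\|u\|_{L^1}
\]
for piecewise constant $u$, and then for all integrable $u$ by \eqref{eq:lip} and Lemma~\ref{lem:c}(ii). If $c(x,y)$ is finite, pick controls $u_n$ with $\Upsilon^{u_n}x\to y$ and $\limsup\|u_n\|_{L^1}\le c(x,y)$. Lemma~\ref{lem:c}(ii) gives
\[
c(y,x)\le\liminf c(\Upsilon^{u_n}x,x)\le c(x,y).
\]
Exchanging $x$ and $y$ shows that $\mathcal C_1$ is symmetric.

By Lemma~\ref{lem:c}, $\mathcal C_1$ satisfies the triangle inequality and vanishes on the diagonal. Together with \eqref{eq:lower} and \eqref{eq:upper}, this proves Theorem~\ref{thm}.\hfill$\square$

\begin{remark}
The bound $\mathcal C_1(\phi_j,\phi_k)\le2/|b_{jk}|$ for a non-degenerate transition, mentioned by \citet{BCC}, also follows. If $\omega=0$, the proof of Proposition~\ref{prop:upper} already gives $\pi/(2|b_{jk}|)$. If $\omega>0$, require in addition that $\tau\omega/\pi$ be irrational. Then $p(M_N)\le\frac1N\sum_{n=1}^N|\cos(n\tau\omega)|$, which tends to $2/\pi$ by equidistribution.
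\end{remark}

\begin{remark}
Positivity of the eigenvalues served only to correct a phase, and Theorem~\ref{thm} holds as soon as one $\lambda_l$ is nonzero. Indeed, $c$ is unchanged when both arguments are multiplied by the same phase. One may therefore follow a path through the level $l$ and make the whole correction there.
\end{remark}

\begin{remark}
For $r\ne1$, \eqref{eq:start} and \eqref{eq:key} give $p(A+aB)=0$ for all $a$. Arguing factor by factor as in Section~\ref{sec:sym}, we get $\mathcal C_r(x,y)=0$ whenever $y$ is approximately reachable from $x$. This uses Assumption~\ref{ass} alone, and $x,y$ need not be eigenstates.
\end{remark}

\section{THE PLANAR MOLECULE}\label{sec:ex}

\subsection{The model}

Consider $\mathrm{i}\partial_t\psi=-\partial_\theta^2\psi+u(t)\cos(\theta)\psi$ on the odd functions of $L^2(\mathbf R/2\pi\mathbf Z)$. In the basis $\phi_k=\pi^{-1/2}\sin(k\theta)$, $k\ge1$, with the convention $\phi_0=0$,
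\[
\lambda_k=k^2,\qquad B\phi_k=-\tfrac{\mathrm{i}}2(\phi_{k-1}+\phi_{k+1}).
\]

\subsection{Exact cost of the first transition}

\begin{proposition}[\citealp{BCC}]
For this system, $\mathcal C_1(\phi_1,\phi_2)=\pi$.
\end{proposition}

\begin{proof}
Take $r=1$. Three conjugates suffice for the upper bound. The operator
\[
M=\tfrac13\big(B_0+B_{2\pi/3}+B_{4\pi/3}\big)
\]
has $p(M)\le1$ by \eqref{eq:key}. Its $(l,m)$ entry is $b_{lm}$ if $3$ divides $l^2-m^2$, and zero otherwise. Thus $M\phi_1=-\frac{\mathrm{i}}2\phi_2$ and $M\phi_2=-\frac{\mathrm{i}}2\phi_1$, so that $e^{\pi M}\phi_1=-\mathrm{i}\phi_2$. The free evolution corrects the phase, and $\mathcal C_1(\phi_1,\phi_2)\le\pi$.

For the lower bound we follow the original argument. Let $u$ be piecewise constant, let $\psi$ be the solution starting at $\phi_1$, and put $y(t)=e^{\mathrm{i}t}\langle\phi_1,\psi(t)\rangle$. Then
\[
|y'|=\tfrac12|u|\,|\langle\phi_2,\psi\rangle|\le\tfrac12|u|\sqrt{1-|y|^2}.
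\]
For $0<\rho<1$, the Lipschitz function $\arcsin(\rho|y|)$ therefore has derivative of modulus at most $|u|/2$ almost everywhere. Integrating and letting $\rho\to1$ gives
\[
\|u\|_{L^1}\ge\pi-2\arcsin|\langle\phi_1,\Upsilon^u\phi_1\rangle| .
\]
By \eqref{eq:lip}, this holds for all integrable $u$. The right-hand side tends to $\pi$ as $\Upsilon^u\phi_1\to\phi_2$.
\end{proof}

\section{CONCLUSION AND PERSPECTIVES}

\subsection{Conclusion}

When the drift has a basis of eigenvectors and the coupling is bounded, the drift can be cancelled at no cost. Amplitude can then be traded for duration, and $r=1$ is the only exponent for which this trade leaves $\int|u|^r$ unchanged. Non-degeneracy is needed only to connect the eigenstates.

\subsection{Perspectives}

The proof waits for recurrences, so it gives no useful bound on the transfer time. It also uses the boundedness of $B$. Neither point matters for Theorem~\ref{thm}, but the rotating wave approximation of \citet{Chambrion} provides explicit periodic controls and time estimates, and allows unbounded couplings. It would be interesting to know for which unbounded couplings the function $p$ remains sublinear.

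\begin{thebibliography}{99}

\bibitem[Agrachev and Chambrion(2006)]{AC}
Agrachev, A. and Chambrion, T. (2006). An estimation of the controllability time for single-input systems on compact Lie groups. \emph{ESAIM: COCV}, 12(3), 409--441.

\bibitem[Bliss and Burgarth(2013)]{BB}
Bliss, R.S. and Burgarth, D. (2013). Quantum control of infinite dimensional many-body systems. arXiv:1308.4629.

\bibitem[Bocchieri and Loinger(1957)]{BL}
Bocchieri, P. and Loinger, A. (1957). Quantum recurrence theorem. \emph{Phys. Rev.}, 107, 337--338.

\bibitem[Boscain et~al.(2012)]{BCCS}
Boscain, U., Caponigro, M., Chambrion, T., and Sigalotti, M. (2012). A weak spectral condition for the controllability of the bilinear Schr\"odinger equation with application to the control of a rotating planar molecule. \emph{Comm. Math. Phys.}, 311(2), 423--455.

\bibitem[Boussa\"id et~al.(2012)]{BCC}
Boussa\"id, N., Caponigro, M., and Chambrion, T. (2012). Which notion of energy for bilinear quantum systems? In \emph{Proc. 4th IFAC Workshop on Lagrangian and Hamiltonian Methods for Non Linear Control}, 226--230. arXiv:1302.0815.

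\bibitem[Burgarth et~al.(2022)]{BFGY}
Burgarth, D., Facchi, P., Gramegna, G., and Yuasa, K. (2022). One bound to rule them all: from adiabatic to Zeno. \emph{Quantum}, 6, 737.

\bibitem[Chambrion(2012)]{Chambrion}
Chambrion, T. (2012). Periodic excitations of bilinear quantum systems. \emph{Automatica}, 48(9), 2040--2046.

\bibitem[Jurdjevic and Kupka(1981)]{JK}
Jurdjevic, V. and Kupka, I. (1981). Control systems on semi-simple Lie groups and their homogeneous spaces. \emph{Ann. Inst. Fourier}, 31(4), 151--179.

\bibitem[Keyl(2018)]{Keyl}
Keyl, M. (2018). Quantum control in infinite dimensions and Banach-Lie algebras: Pure point spectrum. arXiv:1812.09211.

\bibitem[Khaneja et~al.(2001)]{KBG}
Khaneja, N., Brockett, R., and Glaser, S.J. (2001). Time optimal control in spin systems. \emph{Phys. Rev. A}, 63, 032308.

\bibitem[Lonigro(2026)]{Lonigro}
Lonigro, D. (2026). Rank-one quantum control in infinite dimensions with application to closed waveguides. arXiv:2612.48969.

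\bibitem[Nelson(1964)]{Nelson}
Nelson, E. (1964). Feynman integrals and the Schr\"odinger equation. \emph{J. Math. Phys.}, 5, 332--343.

\bibitem[Trotter(1959)]{Trotter}
Trotter, H.F. (1959). On the product of semi-groups of operators. \emph{Proc. Amer. Math. Soc.}, 10, 545--551.

\end{thebibliography}

\end{document}
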